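Claude

*Autonomous unpublished manuscript*

CONVERGENCE OF MULTIDIMENSIONAL SCALING WITH NONCONVEX RESTRICTIONS

The majorization algorithm for restricted multidimensional scaling is studied for closed semialgebraic restriction sets, convex or not. If all weights and dissimilarities are positive, a sequence of iterates which has a non-collinear accumulation point, and does not accumulate at zero, has at most two accumulation points. If moreover the restrictions define a cone, it converges. For any weights and almost all dissimilarities, every sequence of iterates converges. Examples show that the exceptions occur, and that convexity without semialgebraicity does not imply convergence.

## 1. Introduction

The result of a multidimensional scaling (MDS) analysis is a configuration of points. It is the configuration that is plotted and interpreted, and so we want the configurations computed by an iterative method to converge, and not only their loss values. This matters most when prior information is imposed in the form of restrictions, because then even the orientation and the size of the solution may have a meaning.

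The standard algorithm for restricted MDS is due to De Leeuw and Heiser [12]. They prove that every accumulation point satisfies a necessary condition for a minimum. If the restriction set is convex they also prove that the steps tend to zero, which leaves two possibilities: convergence, or a continuum of accumulation points. Many of their applications, however, are not convex. Rank restrictions, points on a circle, additive clustering, and the individual differences models are examples. What these sets have in common is that they are *semialgebraic*, i.e. finite unions of sets defined by finitely many polynomial equations and inequalities.

We prove two convergence theorems for arbitrary closed semialgebraic restrictions. The algorithm is not modified, points are allowed to coincide, and subgradients and projections can be selected in any way.

The first one (Theorem 7) applies to all data with positive weights and dissimilarities. If some accumulation point is not collinear, and zero is not an accumulation point, then there are at most two accumulation points, and they differ only in size. If the restriction set is a cone there is only one, and the iterates follow a path of finite length. The second one (Theorem 8) allows any pattern of missing data and assumes nothing about accumulation points. For almost all dissimilarities the algorithm converges from every start.

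We also show that two accumulation points do occur, and that in the collinear case there can be a continuum of them. Finally, the continuum left open in [12] really exists. For all positive data, with at least three points in at least two dimensions, it is produced by some compact convex restriction set.

## 2. Related work

We need some notation first. A configuration is an $n\times p$ matrix $X$ with rows $x_i$. For a pair $e=(i,j)$, with $i<j$, we write $y_e(X)=x_i-x_j$ and $d_e(X)=|y_e(X)|$. The set $E$ consists of the pairs with positive weight $w_e$, and each of these has a dissimilarity $\delta_e\geq0$. The problem is to minimize
$$\sigma(X)=\sum_{e\in E}w_e(\delta_e-d_e(X))^2$$
over a set $\Omega$. We call the data *complete* if all pairs have positive weight and positive dissimilarity.

For unrestricted scaling, convergence of subsequences was proved by De Leeuw [9], and local linear convergence under a nondegeneracy condition is studied in [10, 11]. Ram and Sabach [16] prove convergence of a different, inertial, algorithm.

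The strongest earlier results we know of come from general optimization theory, and use the Łojasiewicz gradient inequality [1, 5]. They are of three kinds. The first kind treats differences of convex functions (Le Thi et al. [13], Liu et al. [14]). Theorem 3.1 of [14] implies that the algorithm of [12] converges, with finite length, if $\Omega$ is closed, semialgebraic, and *convex*. The second kind allows nonconvex sets, but uses a smooth loss and a shortened step (Attouch et al. [2]). The third kind, developed for alternating projections, allows full steps but imposes regularity on the sets (Noll and Rondepierre [15], Zhu and Li [19]). In [19] one block of variables provides the decrease, and the other projection is assumed to be locally Lipschitz.

All these arguments bound the squared length of a step by a multiple of the decrease in loss. For our problem no such bound exists, as Theorem 9 will show. The decrease does control the *directions* of the vectors $y_e(X)$, as long as these vectors are not short. Our contribution is to prove convergence of the directions, and to recover the configuration from them, with no regularity condition on the projection.

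Several ingredients are borrowed. Applying the gradient inequality jointly to the configuration and the subgradient follows [14], and using the decrease in only one block is as in [15, 19]. Recovering a configuration from directions is the subject of parallel rigidity (Whiteley [18]). Generic convergence for semialgebraic problems is usually derived from finiteness of the critical set and connectedness of the limit set (cf. Davis et al. [8]). Neither is available here, and we compare critical values instead. Spirals are a familiar source of counterexamples [1, 3], as is interpolation of a prescribed sequence by convex data [6].

## 3. Algorithm model

Let $\mathcal X$ be the space of configurations that are centered on each connected component of the graph $E$. It has inner product and norm
$$\langle X,Y\rangle=\sum_{e\in E}w_e\,y_e(X)'y_e(Y),\qquad \eta(X)=\langle X,X\rangle^{1/2}.$$
Throughout, $\Omega$ is a non-empty closed subset of $\mathcal X$. An uncentered restriction set is replaced by its centered image, which is closed under the proximinality assumption of [12]. We do not normalize the dissimilarities, since the normalization of [12] can be obtained by rescaling the weights. The letter $C$ denotes positive constants that do not depend on the iteration number.

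With $\rho(X)=\sum w_e\delta_ed_e(X)$ we have $\sigma(X)=\sigma(0)-2\rho(X)+\eta^2(X)$. Subgradients are taken in the inner product above, so our $\partial\rho$ is the $V^-\partial\rho$ of [12]. Thus $Z\in\partial\rho(X)$ if and only if
$$\langle Z,Y\rangle=\sum_{e\in E} w_e\delta_e\,u_e'y_e(Y)\quad\text{for all }Y,\tag{1}$$
for some vectors $u_e$ with $|u_e|\leq1$ and $u_e'y_e(X)=d_e(X)$. If $d_e(X)>0$, then $u_e$ is the *direction* $u_e(X)=y_e(X)/d_e(X)$. Because $\rho$ is convex and positively homogeneous, $\rho(X)$ is the maximum of $\langle Z,X\rangle$ over the compact set $K=\partial\rho(0)$, and $\partial\rho(X)$ is the set of maximizers. Define
$$H(X,Z)=\sigma(0)-2\langle Z,X\rangle+\eta^2(X)=\sigma(0)-\eta^2(Z)+\eta^2(X-Z).$$
For $Z\in K$ we have $\sigma(X)\leq H(X,Z)$, with equality if and only if $Z\in\partial\rho(X)$. The *gap* is the continuous function
$$g(X,Z)=H(X,Z)-\min_{Y\in\Omega}H(Y,Z).$$
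As in [12], a point $X\in\Omega$ is *desirable* if $g(X,Z)=0$ for some $Z\in\partial\rho(X)$.

Fix $0<\gamma\leq1$. A *run* is any infinite sequence $X^k\in\Omega$, with $Z^k\in\partial\rho(X^k)$, such that
$$H(X^k,Z^k)-H(X^{k+1},Z^k)\geq\gamma\,g(X^k,Z^k).\tag{2}$$
For $\gamma=1$ this says that $X^{k+1}$ is a point of $\Omega$ nearest to $Z^k$, which is the algorithm of [12]. If that algorithm stops at a desirable point, we repeat this point. Smaller values of $\gamma$ allow inexact projections, although an arbitrary improving inner iteration need not satisfy (2).

We write $\sigma_k=\sigma(X^k)$ and $g_k=g(X^k,Z^k)$. The vectors representing $Z^k$ in (1) are $u_e^k$, and $A$ is the set of accumulation points of the run. Our first theorem is the argument of [12], with one extra term retained.

**Theorem 1.** *For every run*
$$\sigma_k-\sigma_{k+1}\geq\gamma g_k+2\sum_{e\in E}w_e\delta_e\big(d_e(X^{k+1})-(u_e^k)'y_e(X^{k+1})\big),\tag{3}$$
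*and all terms on the right are nonnegative. The $\sigma_k$ decrease to a limit $\sigma_\infty$, the run is bounded, and each point of $A$ is desirable with loss $\sigma_\infty$.*

**Proof.** We have $\sigma_k=H(X^k,Z^k)$, and by (1) the last term of (3) equals $H(X^{k+1},Z^k)-\sigma_{k+1}$. Thus (3) follows from (2), and its terms are nonnegative because $|u_e^k|\leq1$. Hence $\sigma_k$ converges and $g_k\to0$. The sublevel sets of $\sigma$ in $\mathcal X$ are bounded. If a subsequence of $(X^k,Z^k)$ tends to $(X,Z)$, then $Z\in\partial\rho(X)$, $g(X,Z)=0$, and $\sigma(X)=\sigma_\infty$. ∎

Let $E(X)$ be the set of $e\in E$ with $\delta_ed_e(X)>0$. We say that $Y$ is *parallel* to $X$ if
$$y_e(Y)=d_e(Y)u_e(X)\quad\text{for all }e\in E(X).$$
This allows $d_e(Y)=0$, so the relation is not symmetric. A desirable point $X$ is *simple* if no other desirable point with the same loss is parallel to $X$.

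**Theorem 2.** *Suppose that along a subsequence $X^{k+1}\to Y$, and that for each $e\in E(X)$, along the same subsequence, $d_e(X^k)$ is bounded away from zero and $u_e^k\to u_e(X)$. Then $Y$ is parallel to $X$. Consequently $\eta(X^{k+1}-X^k)\to0$ if all points of $A$ are simple.*

**Proof.** Each term in (3) tends to zero. For $e\in E(X)$ this gives $d_e(Y)=u_e(X)'y_e(Y)$, which is the first assertion. It applies in particular to any accumulation point $(X,Y)$ of the pairs $(X^k,X^{k+1})$. If $X$ is simple, then $Y=X$ by Theorem 1. ∎

To go further we use semialgebraic geometry. Sets defined from semialgebraic sets by first order formulas are semialgebraic [4]. Thus $\rho$ and $K$ are semialgebraic, and so is $g$ if $\Omega$ is. We need two inequalities of Łojasiewicz type.

(L1) If $f$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h$ vanishes wherever $f$ does, then $|h|^N\leq C|f|$ for some positive $N$ and $C$ [4, Corollary 2.6.7].

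(L2) Let $f$ be semialgebraic and continuous on a closed domain, and $+\infty$ elsewhere. Let $Q$ be a compact subset of the domain, and $v$ a real number. Then there are $C,\varepsilon>0$ and $\frac12<\alpha<1$ such that $|f(z)-v|^\alpha\leq C|\xi|$ whenever $z\in Q$, $|f(z)-v|\leq\varepsilon$, and $\xi$ is a Fréchet subgradient of $f$ at $z$.

Here $\xi$ is a Fréchet subgradient if $f(\tilde z)\geq f(z)+\langle\xi,\tilde z-z\rangle+o(|\tilde z-z|)$. Statement (L2) is the local inequality of [5, Theorem 3.1], made uniform by taking a finite cover of $Q\cap f^{-1}(v)$. The exponent can always be increased, so $\alpha>\frac12$ is no restriction.

**Theorem 3.** *If $\Omega$ is semialgebraic, then for every run there is an $a>0$ such that*
$$\sum_{j\geq k}(\sigma_j-\sigma_{j+1})^{1/2}=O(k^{-a}).$$
*In particular $\sigma_k-\sigma_\infty$ and $g_k$ are $O(k^{-2a})$, and $\sum g_k^{1/2}<\infty$.*

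**Proof.** Let $f$ be equal to $H$ on $\Omega\times K$, and $+\infty$ elsewhere. Let $Y^k$ minimize $H(Y,Z^k)+\eta^2(Y-X^k)$ over $\Omega$, and put $D^k=Y^k-X^k$. Comparison with $Y=X^k$ gives
$$\eta^2(D^k)\leq\sigma_k-H(Y^k,Z^k)\leq g_k.\tag{4}$$
So the pairs $(Y^k,Z^k)$ are bounded, and $H(Y^k,Z^k)\to\sigma_\infty$.

For $(Y,Z)\in\Omega\times K$ we have $\langle X^k,Z-Z^k\rangle\leq0$. With the minimality of $Y^k$ this gives
$$\begin{aligned}H(Y,Z)-H(Y^k,Z^k)&=H(Y,Z^k)-H(Y^k,Z^k)-2\langle Y,Z-Z^k\rangle\\&\geq\eta^2(D^k)-\eta^2(Y-X^k)-2\langle Y-X^k,Z-Z^k\rangle.\end{aligned}$$
The last expression is a polynomial in $(Y,Z)$ which vanishes at $(Y^k,Z^k)$, with gradient $(-2D^k,-2D^k)$ there. This vector is therefore a Fréchet subgradient of $f$, and its norm is at most $(8g_k)^{1/2}$.

Put $r_k=\sigma_k-\sigma_\infty$. By (4), (L2), and (3) we have, for large $k$,
$$r_k^\alpha\leq g_k^\alpha+|H(Y^k,Z^k)-\sigma_\infty|^\alpha\leq C(r_k-r_{k+1})^{1/2}.$$
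We may assume that all $r_k$ are positive. By concavity of $r^{1-\alpha}$ and convexity of $r^{1-2\alpha}$,
$$r_k^{1-\alpha}-r_{k+1}^{1-\alpha}\geq(1-\alpha)r_k^{-\alpha}(r_k-r_{k+1})\geq(1-\alpha)C^{-1}(r_k-r_{k+1})^{1/2},$$
$$r_{k+1}^{1-2\alpha}-r_k^{1-2\alpha}\geq(2\alpha-1)r_k^{-2\alpha}(r_k-r_{k+1})\geq(2\alpha-1)C^{-2}.$$
By the first line the sum in the theorem is $O(r_k^{1-\alpha})$. By the second line $r_k=O(k^{-1/(2\alpha-1)})$. Take $a=(1-\alpha)/(2\alpha-1)$. The remaining assertions follow from (3), and from the fact that $r_k$ is at most the square of the sum. ∎

Inequality (3) gives no control over a direction when the corresponding distance is small. The next theorem shows that this only has to be excluded at accumulation points parallel to a given one.

**Theorem 4.** *Let $\Omega$ be semialgebraic and $X^*\in A$. Suppose that every $Y\in A$ parallel to $X^*$ has $d_e(Y)>0$ for all $e\in E(X^*)$. Then all points of $A$ are parallel to $X^*$. Moreover, for $e\in E(X^*)$ we have $u_e^k\to u_e(X^*)$ and $\sum_{j\geq k}|u_e^{j+1}-u_e^j|=O(k^{-a})$.*

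**Proof.** The points of $A$ parallel to $X^*$ form a compact set. Thus there is a $b>0$ such that $d_e\geq2b$ on this set for all $e\in E(X^*)$. Call $k$ *$\varepsilon$-good* if
$$d_e(X^k)\geq b\quad\text{and}\quad|u_e^k-u_e(X^*)|\leq\varepsilon\quad\text{for all }e\in E(X^*).$$

We claim that there are $\varepsilon>0$ and $k_0$ such that every $\varepsilon$-good $k\geq k_0$ has $d_e(X^{k+1})\geq b$ for all $e\in E(X^*)$. If not, take violations with $\varepsilon\to0$ and $k\to\infty$. Along a subsequence $X^{k+1}$ tends to a point $Y\in A$ with $d_e(Y)\leq b$ for some $e\in E(X^*)$. By Theorem 2 this point is parallel to $X^*$, which contradicts the choice of $b$.

For an $\varepsilon$-good $k\geq k_0$ and $e\in E(X^*)$, both $u_e^k$ and $u_e^{k+1}$ are therefore unit vectors. The contribution of $e$ to (3) is $w_e\delta_ed_e(X^{k+1})|u_e^{k+1}-u_e^k|^2$, and so
$$|u_e^{k+1}-u_e^k|\leq C(\sigma_k-\sigma_{k+1})^{1/2}.\tag{5}$$
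Because $X^*\in A$, there are arbitrarily large $\varepsilon/2$-good indices. By Theorem 3 we can choose one, $k_1\geq k_0$, for which the right sides of (5), summed over $k\geq k_1$, are less than $\varepsilon/2$. By induction all $k\geq k_1$ are then $\varepsilon$-good, and satisfy (5).

This gives the bound on the sum, and convergence of $u_e^k$. The limit is $u_e(X^*)$, because a subsequence of the run tends to $X^*$. Taking limits in $y_e(X^k)=d_e(X^k)u_e^k$ shows that all points of $A$ are parallel to $X^*$. ∎

**Theorem 5.** *If $\Omega$ is semialgebraic and some $X^*\in A$ is simple, then $X^k\to X^*$. In fact $\eta(X^k-X^*)=O(k^{-\beta})$ for some $\beta>0$.*

**Proof.** By Theorem 1 the only point of $A$ parallel to $X^*$ is $X^*$ itself, so Theorem 4 applies. Consider the compact semialgebraic set of pairs $(X,Z)$ with $X\in\Omega$, $\sigma(X)\leq\sigma_0$, and $Z\in\partial\rho(X)$. On this set define
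$$\Phi(X,Z)=g(X,Z)+|\sigma(X)-\sigma_\infty|+\sum_{e\in E(X^*)}|y_e(X)-d_e(X)u_e(X^*)|.$$
Since $X^*$ is simple, $\Phi$ vanishes only if $X=X^*$. By (L1) we have $\eta(X-X^*)^N\leq C\Phi(X,Z)$, and by Theorems 3 and 4 we have $\Phi(X^k,Z^k)=O(k^{-a})$. ∎

## 4. Nonlinear restrictions

There are two reasons why a desirable point may be simple, and the first one is geometrical. We call $X$ *rigid* if $E(X)$ is non-empty, and the multiples of $X$ are the only $Y\in\mathcal X$ for which $y_e(Y)$ is a real multiple of $y_e(X)$ for all $e\in E(X)$. The following fact is standard in parallel rigidity. We prove it to make clear that coinciding points are allowed.

**Theorem 6.** *If the data are complete, every non-collinear configuration is rigid.*

**Proof.** Suppose $y_e(Y)=t_ey_e(X)$ for $e\in E(X)$. The oriented sides of a nondegenerate triangle of $X$ add up to zero, and up to a factor they satisfy no other linear relation. Thus the three $t_e$ of such a triangle are equal. Fix one nondegenerate triangle, with common value $t$. Its three side lines have no common point, so every other point forms a nondegenerate triangle with one of its sides. That triangle also has value $t$. Hence all rows of $Y-tX$ are equal, and by centering $Y=tX$. ∎

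We can now prove the first main result. A sequence has *finite length* if the sum of the norms of its steps is finite. A *cone* is a set closed under multiplication by nonnegative numbers, and need not be convex.

**Theorem 7.** *Let $\Omega$ be closed and semialgebraic, and suppose a run has a rigid accumulation point $X^*$. For complete data it suffices that $X^*$ is not collinear. Let $R=\{tX^*\mid t\geq0\}$.*

*(a) If $0\notin A$, then $S^k=X^k/\eta(X^k)$, which is defined for large $k$, has finite length. The only possible accumulation points of the run are $X^*$ and $(2\rho(X^*)/\eta^2(X^*)-1)X^*$.*

*(b) If $\Omega\cap R$ is convex, then $\eta(X^k-X^*)=O(k^{-\beta})$ for some $\beta>0$.*

*(c) If $\Omega$ is a cone, then in addition to (b) the run has finite length.*

**Proof.** By rigidity, $R$ is the set of configurations parallel to $X^*$.

(a) Since $0\notin A$, Theorem 4 applies and gives $A\subset R$. The quadratic equation $\sigma(tX^*)=\sigma(X^*)$ has roots $1$ and $2\rho(X^*)/\eta^2(X^*)-1$, which proves the second assertion. It also follows that $S^k\to S^*=X^*/\eta(X^*)$.

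For a family $u=(u_e)$ define the linear map
$$M(u)Y=\big(y_e(Y)-u_eu_e'y_e(Y)\big)_{e\in E(X^*)}.$$
By rigidity the map $Y\to(M(u(X^*))Y,\langle Y,2S^*\rangle)$ is injective. By continuity we have, for large $k$ and all $Y$,
$$\eta(Y)\leq C\big(|M(u^k)Y|+|\langle Y,S^{k+1}+S^k\rangle|\big).$$
Take $Y=S^{k+1}-S^k$. The inner product vanishes, and $M(u^k)S^k=M(u^{k+1})S^{k+1}=0$. Thus
$$\eta(S^{k+1}-S^k)\leq C\,|(M(u^k)-M(u^{k+1}))S^{k+1}|=O\Big(\sum_{e\in E(X^*)}|u_e^{k+1}-u_e^k|\Big),$$
which is summable by Theorem 4.

(b) Choose $Z\in\partial\rho(X^*)$ with $g(X^*,Z)=0$. By homogeneity $Z$ is a subgradient at each point of $R$, so $\sigma=H(\cdot,Z)$ on $R$. Thus $X^*$ minimizes a strictly convex function on the convex set $\Omega\cap R$, and no other point of this set has the same loss. So $X^*$ is simple, and Theorem 5 applies.

(c) By (b) the run converges to $X^*\neq0$, so (a) applies. The point $\rho(S^k)S^k$ is in $\Omega$, and $\langle Z^k,S^k\rangle=\rho(S^k)$. Therefore
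$$g_k\geq H(X^k,Z^k)-H(\rho(S^k)S^k,Z^k)=\big(\eta(X^k)-\rho(S^k)\big)^2.$$
By Theorem 3 the distances between $X^k$ and $\rho(S^k)S^k$ are summable. The latter sequence has finite length by (a), because $\rho$ is Lipschitz. ∎

For complete data the assumptions on $A$ hold as soon as one iterate has smaller loss than every collinear configuration in $\Omega$. Part (b) covers sets that are star-shaped about zero, and sets on which $\eta$ is constant. Part (c) covers restrictions that leave the scale free, such as order restrictions, rank restrictions on submatrices, and additive clustering.

The proof that $X^*$ is simple in (b) does not use semialgebraicity. With Theorem 2 it shows that $\eta(X^{k+1}-X^k)\to0$ for *every* closed $\Omega$ that is star-shaped about zero, provided all accumulation points are rigid. Under this proviso, convexity in Theorem 8 of [12] can be weakened to star-shapedness.

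The second reason for simplicity is that equal loss values are an accident of the data. We write $\Delta=(\delta_e)_{e\in E}$, and use a subscript to show dependence on $\Delta$.

**Theorem 8.** *Fix any weights and any closed semialgebraic $\Omega$. There is a nonzero polynomial $P$ such that, for all positive $\Delta$ with $P(\Delta)\neq0$, every run converges to a desirable point $X^*$, with $\eta(X^k-X^*)=O(k^{-\beta})$ for some $\beta>0$.*

**Proof.** We use three more standard facts [4, 17]. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic point-to-set map with non-empty values has a semialgebraic selection. A semialgebraic function on an open set is $C^1$ on a dense open subset.

Let $\mathcal N$ be the set of positive $\Delta$ for which there are desirable points $X$ and $Y$ with equal loss, and with $d_e(X)\neq d_e(Y)$ for some $e\in E$. This set is semialgebraic. Suppose it has an interior point. Then on some open set $U$ we can select such points $X(\Delta)$ and $Y(\Delta)$ as $C^1$ functions. By shrinking $U$ we can arrange that each of the functions $d_e(X(\Delta))$ and $d_e(Y(\Delta))$ is either identically zero or nowhere zero. These functions are then $C^1$ too.

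Fix $\Delta\in U$, and choose $Z\in\partial\rho_\Delta(X(\Delta))$ with $g(X(\Delta),Z)=0$. As functions of $\tilde\Delta\in U$, both
$$H_\Delta(X(\tilde\Delta),Z)\qquad\text{and}\qquad H_\Delta(X(\tilde\Delta),Z)-\sigma_\Delta(X(\tilde\Delta))$$
are $C^1$, and both are minimal at $\tilde\Delta=\Delta$. For the first this follows from $X(\tilde\Delta)\in\Omega$, and for the second from majorization. Hence their difference $\sigma_\Delta(X(\tilde\Delta))$ has gradient zero at $\tilde\Delta=\Delta$. The chain rule now gives
$$\frac{\partial}{\partial\delta_e}\big[\sigma_\Delta(X(\Delta))\big]=2w_e\big(\delta_e-d_e(X(\Delta))\big).$$
The same formula holds for $Y(\Delta)$. The two losses agree on $U$, so $d_e(X(\Delta))=d_e(Y(\Delta))$ for all $e\in E$, which is a contradiction. Thus $\mathcal N$ lies in the zero set of a nonzero polynomial $P$.

Now let $\Delta$ be positive and outside $\mathcal N$. Suppose $X$ and $Y$ are desirable with equal loss, and $Y$ is parallel to $X$. Their distances agree on $E$. For $e\in E(X)$ the vectors $y_e(X)$ and $y_e(Y)$ also have the same direction, and for the other $e\in E$ both are zero. So $\eta(X-Y)=0$. Thus every desirable point is simple, and Theorem 5 applies. ∎

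The exceptional set does not depend on the start, or on the selections made by the algorithm. Neither theorem asserts that the limit is a local minimum.

## 5. Exceptional data

We now show that the exceptions in Theorems 7 and 8 cannot be removed. In this section and the next $\gamma=1$ and no iterate is desirable, so the stopping rule of [12] never applies. The two examples of this section use the freedom to choose among several nearest points.

**Theorem 9.** *For $n=4$ and $p=2$ there are complete data, a compact semialgebraic $\Omega$, and a run with exactly two accumulation points, both non-collinear. The steps of this run do not tend to zero.*

**Proof.** Take all $w_e=1$ and all $\delta_e=2$. For $x=(x_1,x_2)$ let $X(x)$ be the rectangle with vertices $(\pm x_1/2,\pm x_2/2)$, in a fixed order. Then
$$\eta^2(X(x))=4|x|^2,\qquad\rho(X(x))=4(|x_1|+|x_2|+|x|).$$
Put $c=(1,1)$. If $x$ is positive, the gradient of $\rho$ at $X(x)$ has component $X(c+x/|x|)$ in the plane of rectangles.

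Let $\Omega$ consist of the $X(x)$ for which $|x-c|$ is $\frac12$ or $\frac32$. The point $c+x/|x|$ is halfway between these two circles, so the possible updates are
$$x^+=c+t\,x/|x|,\qquad t\in\{\tfrac12,\tfrac32\}.$$
Both are positive. If $\varphi>0$ is the angle between $x$ and $c$, then for either choice
$$0<\tan\varphi^+=\frac{t\sin\varphi}{\sqrt2+t\cos\varphi}\leq\tfrac35\tan\varphi.$$
Start at $x=(\frac32,1)$ and alternate the two values of $t$. No iterate is desirable, the angle tends to zero, and the iterates alternately approach the two squares $X((1+t/\sqrt2)c)$. ∎

**Theorem 10.** *For $n\geq4$ and $p=2$ there are complete data, a closed semialgebraic cone $\Omega$, and a run whose accumulation points form an $(n-3)$-dimensional sphere of collinear configurations.*

**Proof.** Take all $w_e=\delta_e=1$, so that $\langle X,Y\rangle=n\operatorname{tr}X'Y$. Put $q(\varphi)=(\cos\varphi,\sin\varphi)'$ and $\zeta_i=(2i-n-1)/n$. If $v$ is a centered and strictly increasing $n$-vector, then by (1) the gradient of $\rho$ at $vq(\psi)'$ is $\zeta q(\psi)'$.

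Choose $0<c<1$ and $0<\varphi_0<\pi/2$ such that every nonzero centered $v$ with $v'\zeta\geq c\cos\varphi_0\,|v||\zeta|$ is strictly increasing. Define
$$\Omega=\{vq(\varphi)'\mid0\leq\varphi\leq\varphi_0,\ v\text{ centered},\ v'\zeta=c\cos\varphi\,|v||\zeta|\}.$$
This is a closed cone. It is semialgebraic, because $q(\varphi)$ ranges over a circular arc.

For $0<\psi\leq\varphi_0$, the cosine of the angle between $\zeta q(\psi)'$ and a nonzero point of $\Omega$ is $c\cos\varphi\cos(\varphi-\psi)$. It is maximal exactly at $\varphi=\psi/2$. The nearest points therefore have $\varphi=\psi/2$ and
$$v=c\cos^2\!\varphi\,\Big(c\cos\varphi\;\zeta+(1-c^2\cos^2\varphi)^{1/2}\,|\zeta|\,\nu\Big),$$
where $\nu$ is any centered unit vector orthogonal to $\zeta$. Start at a nonzero point with angle $\varphi_0$. The angle is halved in each step, so no iterate is desirable. If the successive $\nu$ are dense in their $(n-3)$-sphere, we obtain the required run. ∎

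## 6. Convex restrictions

If $\Omega$ is convex the projection is unique and the steps tend to zero [12]. Nevertheless the iterates need not converge. The next theorem also shows that semialgebraicity cannot be dropped from Theorem 7(a) or (b).

**Theorem 11.** *For any complete data with $n\geq3$ and $p\geq2$ there is a compact convex $\Omega$, and a start in $\Omega$, such that the run is uniquely determined and its accumulation points form a closed curve. They are all non-collinear, and no two of them are similar.*

**Proof.** We construct coordinates, then a sequence, and finally take its convex hull. Put $\varepsilon=1/27$.

*Coordinates.* Let $S_0$ have distinct points, of which the first three are not collinear, and let $\rho(S_0)=1$. Move the third point in the plane of these three, and center again. This gives an affine family $S(\theta)$, with $\theta\in\mathbb R^2$ and $S(0)=S_0$. Different small $\theta$ give non-collinear configurations which are not similar.

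The Hessian of $\rho(S(\theta))$ at zero is positive definite, because a displacement of the third point cannot be parallel to both adjacent sides of the triangle. We choose the coordinates $\theta$ so that it is the identity. Let $Z(\theta)$ be the gradient of $\rho$ at $S(\theta)$. By homogeneity,
$$b(\theta,\tilde\theta)=\rho(S(\theta))-\langle Z(\tilde\theta),S(\theta)\rangle$$
is the remainder in the first order Taylor expansion of $\rho(S(\cdot))$ about $\tilde\theta$. So $2b(\theta,\tilde\theta)/|\theta-\tilde\theta|^2\to1$ as $\theta,\tilde\theta\to0$.

By the implicit function theorem, the equation
$$\tau s^2\eta^2(S(\theta))-2s\rho(S(\theta))=h-2$$
has a smooth solution $s=s(\tau,\theta,h)$ near the origin, with $s(0,0,0)=1$. For $\tau>0$ put $X(\theta,h)=\tau sS(\theta)$. Its loss is $\sigma(0)+\tau(h-2)$, and the gradient of $\rho$ there is $Z(\theta)$. If all parameters are in a sufficiently small fixed neighbourhood of zero, then
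$$H(X(\theta,h),Z(\tilde\theta))=\sigma(0)-2\tau+\tau\big(h+2s\,b(\theta,\tilde\theta)\big),\qquad\big|2s\,b(\theta,\tilde\theta)-|\theta-\tilde\theta|^2\big|\leq\varepsilon|\theta-\tilde\theta|^2.\tag{6}$$
On this neighbourhood $X$ is Lipschitz in $(\theta,h)$, with a constant of order $\tau$. We can therefore fix $\tau>0$ so small that
$$\eta^2\big(X(\theta,h)-X(\tilde\theta,\tilde h)\big)\leq\varepsilon\tau\big(|\theta-\tilde\theta|^2+|h-\tilde h|\big).\tag{7}$$

*The sequence.* For $\mu>0$ put
$$\theta_k=\mu\,(1+1/\log k)(\cos\log k,\ \sin\log k),\qquad\ell_k=|\theta_{k+1}-\theta_k|.$$
We claim that there is a $k_0$ such that
$$|\theta_j-\theta_k|^2\geq\tfrac74\sum_{i=k}^{j-1}\ell_i^2\qquad\text{for }k\geq k_0,\ j\geq k+2.\tag{8}$$
It suffices to take $\mu=1$. Then $\ell_k=(1+o(1))/k$. With $m=j-k$, the sum in (8) is at most $(1+o(1))\min(m/k^2,1/k)$, uniformly in $j$ as $k\to\infty$. Because the radii exceed one, we also have $|\theta_j-\theta_k|\geq2|\sin(\frac12\log(j/k))|$. There are three cases.

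- If $2\leq m\leq\sqrt k$, the left side of (8) is at least $(1-o(1))m^2/k^2\geq(2-o(1))m/k^2$.
- If $m>\sqrt k$ and $\log(j/k)\leq\pi$, then $|\theta_j-\theta_k|\geq(2/\pi)\log(j/k)\geq(2/\pi)e^{-\pi}m/k$. The ratio of the two sides of (8) is then at least a constant times $\sqrt k$.
- If $\log(j/k)>\pi$, the radii differ by at least $1/\log k-1/(\pi+\log k)$. The square of this is of larger order than $1/k$.

This proves (8). Now put $h_k=\frac32\sum_{i\geq k}\ell_i^2$. Take $\mu$ so small that all $(\theta_k,h_k)$ with $k\geq k_0$ lie in a compact part of the neighbourhood above, and put $X^k=X(\theta_k,h_k)$ and $Z^k=Z(\theta_k)$.

*The convex hull.* Let $\Omega$ be the closed convex hull of the $X^k$, $k\geq k_0$. The projection of $Z^k$ on $\Omega$ is $X^{k+1}$ if $\langle Z^k-X^{k+1},X^j-X^{k+1}\rangle\leq0$ for all $j\geq k_0$. This is equivalent to
$$H(X^j,Z^k)-H(X^{k+1},Z^k)\geq\eta^2(X^j-X^{k+1}).$$
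For $j=k+1$ there is nothing to prove. Otherwise we use (6), (7), and $|\theta_j-\theta_{k+1}|^2\leq2|\theta_j-\theta_k|^2+2\ell_k^2$. It is then enough to show
$$h_j-h_{k+1}-\varepsilon|h_j-h_{k+1}|+(1-3\varepsilon)|\theta_j-\theta_k|^2\geq(1+3\varepsilon)\ell_k^2.\tag{9}$$
If $j\leq k$, then $h_j-h_{k+1}\geq\frac32\ell_k^2$, and (9) follows from $\frac32(1-\varepsilon)\geq1+3\varepsilon$. If $j\geq k+2$, then by (8) the left side of (9) is at least
$$\tfrac74(1-3\varepsilon)\sum_{i=k}^{j-1}\ell_i^2-\tfrac32(1+\varepsilon)\sum_{i=k+1}^{j-1}\ell_i^2=\tfrac{14}9\ell_k^2,$$
while the right side is $\frac{10}9\ell_k^2$.

Thus the $X^k$ form a run. It is uniquely determined, because $\rho$ is differentiable at each $X^k$ and $\Omega$ is convex. Since $X^{k+1}\neq X^k$, no iterate is desirable. The accumulation points are the $X(\theta,0)$ with $|\theta|=\mu$. ∎

## 7. Individual differences

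With $m$ dissimilarity matrices we stack the configurations $X_1,\ldots,X_m$, and give weight zero to pairs from different individuals. We have not assumed that $E$ is connected, so Theorem 8 applies as it stands.

The IDIOSCAL model of Carroll and Chang [7] requires that $(X_1|\cdots|X_m)$ has rank at most $p$. Their INDSCAL model requires that, for each dimension, the $m$ corresponding columns form a matrix of rank at most one. Both sets are closed and semialgebraic. Both also have *free scales*, by which we mean that they are invariant under multiplying each $X_l$ by its own nonnegative number. The same is true for the closure of the PARAFAC set of [12].

**Theorem 12.** *Let the data of each individual be complete, and let $\Omega$ be closed and semialgebraic with free scales. If a run has an accumulation point $X^*$ in which no $X_l^*$ is collinear, then it has finite length and converges to $X^*$.*

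**Proof.** By Theorem 6 the configurations parallel to $X^*$ are $(t_1X_1^*,\ldots,t_mX_m^*)$, with all $t_l\geq0$. They form a convex subset of $\Omega$. On this set $\sigma=H(\cdot,Z)$ for every $Z\in\partial\rho(X^*)$, by (1). As in Theorem 7(b) it follows that $X^*$ is simple, so the run converges and Theorem 4 applies.

The argument of Theorem 7(a), applied to individual $l$, shows that $X_l^k/\eta(X_l^k)$ has finite length. The argument of Theorem 7(c), in which we now rescale only $X_l^k$, shows that $X_l^k$ has finite length. ∎

## 8. Nonmetric scaling

We return to a single configuration, and suppose that all pairs have positive weight. Let $\Gamma$ be the set of nonnegative $\Delta$ with $\sum w_e\delta_e^2=1$ that satisfy a given list of inequalities $\delta_e\leq\delta_f$. In a *nonmetric run* we first choose disparities $\Delta^k\in\Gamma$ minimizing $\sigma_\Delta(X^k)$, and then make a step (2) with $Z^k\in\partial\rho_{\Delta^k}(X^k)$. Define
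$$\rho_\Gamma(X)=\max_{\Delta\in\Gamma}\rho_\Delta(X),\qquad\sigma_\Gamma(X)=1-2\rho_\Gamma(X)+\eta^2(X).$$

**Theorem 13.** *Let all weights be positive, and let $\Omega$ be closed and semialgebraic. If a nonmetric run has a non-collinear accumulation point $X^*$, then statements (a), (b), and (c) of Theorem 7 hold, with $\rho_\Gamma$ in place of $\rho$.*

**Proof.** The function $\rho_\Gamma$ is nonnegative, convex, positively homogeneous, and semialgebraic. Since $\rho_{\Delta^k}\leq\rho_\Gamma$, with equality at $X^k$, we have $Z^k\in\partial\rho_\Gamma(X^k)$. Define $K$ and desirability using $\rho_\Gamma$, and let $E(X)$ be the set of pairs with $d_e(X)>0$. Because $\sigma_\Gamma\leq\sigma_{\Delta^k}$, inequality (3) holds for $\sigma_\Gamma$, with $\delta_e^k$ in place of $\delta_e$.

The proofs of Theorems 1–7 use only one further property of the dissimilarities. In Theorems 2 and 4, $\delta_e^k$ must be bounded away from zero whenever $d_e(X^k)$ is. For $X^k\neq0$, the vector $\Delta^k$ is the normalized monotone regression of the distances. Each regression value is the weighted mean of the distances in its level set, since a level set can be shifted slightly up or down without violating the order. The weighted norm of the regression is at most $\eta(X^k)$. Hence
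$$\delta_e^k\geq\frac{w_e\,d_e(X^k)}{\eta(X^k)\sum_fw_f}.$$
The run is bounded, so this is the required property. ∎
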